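\documentclass[final]{siamltex}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\mat}[4]{\left[\begin{array}{cc}#1&#2\\#3&#4\end{array}\right]}

\begin{document}

\title{A note on the size of the solutions in Roth's theorem for systems of Sylvester and $\star$-Sylvester equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Let $\FF=\RR$ or $\CC$. A system of $\star$-Sylvester equations $A_iX-X^\star B_i=C_i$, for $i=1,\hdots,\ell$, with unknown $X\in\FF^{n\times m}$, is consistent if and only if two families of block matrices are simultaneously congruent. We ask how large the smallest solution can be when the congruence matrix and its inverse have spectral norm at most $\nu$. We prove that there is always a solution of norm at most $\sqrt{m+n}\,\nu^{2(m+n)^2}$, regardless of $\ell$ and of the coefficients. For $\nu\geq4$ and $m,n\geq24$, we construct a single equation whose solutions all have norm at least $\frac12(\nu/2)^{\min\{m,n\}^2/648}$. Hence the optimal exponent of $\nu$ is quadratic in the size when $m$ and $n$ are comparable. For systems of Sylvester equations, with similarity instead of congruence, we show that the optimal exponent is of order $mn$ for all $m$ and $n$.
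\end{abstract}

\begin{keywords}
Sylvester equation, Roth's theorem, congruence, system of matrix equations, norm bounds.
\end{keywords}

\begin{AMS}
15A24, 15A60, 65F35.
\end{AMS}

Whether the {\em Sylvester equation} $AX-XB=C$ has a solution can be decided by means of a similarity. According to Roth's theorem \cite{roth}, it has one exactly when some invertible matrix $S$ satisfies
\begin{equation}\label{sim}
S\mat{A}{C}{0}{B}S^{-1}=\mat{A}{0}{0}{B}.
\end{equation}
The criterion extends to systems $A_iX-XB_i=C_i$, provided that the same $S$ is used for all the equations \cite{guralnick,lee-vu}.

For the {\em $\star$-Sylvester equation} $AX-X^\star B=C$, where $\star$ is the transpose or the conjugate transpose, the corresponding condition is the congruence
\begin{equation}\label{cong}
S\mat{C}{-A}{B}{0}S^\star=\mat{0}{-A}{B}{0}
\end{equation}
(see \cite{dd-ELA,wimmer94}). De Ter\'an \cite{deteran} proved that a system of such equations, over a field of characteristic not $2$, is consistent if and only if a single $S$ satisfies \eqref{cong} for all of them. Systems with several unknowns are covered in \cite{dfks,dk}.

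In all these criteria, one implication is explicit and the other one is not. From now on, $\FF$ is $\RR$ or $\CC$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and
$$
\nu(S):=\max\{\|S\|_2,\|S^{-1}\|_2\}\geq1.
$$
A solution $X$ gives a block unit triangular $S$, with $X$ or $X^\star$ in the corner, so that $\nu(S)\leq1+\|X\|_2$. The converse is proved in \cite{deteran,dfks,fw,wimmer94} by comparing the dimensions of two spaces of matrices, and this gives no information on the size of $X$. This suggests the following question: {\em if $\nu(S)$ is moderate, must there be a solution of moderate norm?}

The answer is easy for \eqref{sim} when $A$ and $B$ have no common eigenvalue. In that case $S$ is block upper triangular and $X=S_{11}^{-1}S_{12}$, so $\|X\|_2\leq\nu(S)^2$. Much finer results relating the conditioning of $S$ to prescribed invariant subspaces can be found in \cite{demmel}. In general, however, $S$ need not be block triangular, and the usual estimates in terms of the separation of $A$ and $B$ \cite{varah} do not apply. The size of the matrices should be expected to matter, since Roth's theorem holds for normal operators on a Hilbert space but fails for arbitrary ones \cite{rosenblum,schweinsberg}. A quantitative version in terms of rank was conjectured by Lin and Wimmer and has been disproved in \cite{szz}. We are not aware of any previous version in terms of norms for general coefficients.

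In this note we show that the norm of the smallest solution is bounded by a power of $\nu(S)$, and that the exponent has to be quadratic in the size of the matrices. Throughout, $N:=m+n$ and $\mu:=\min\{m,n\}$.

\begin{theorem}\label{star_th}
For $\star$-Sylvester equations with coefficients $A_i\in\FF^{m\times n}$, $B_i\in\FF^{n\times m}$, $C_i\in\FF^{m\times m}$, the following statements hold:
\begin{itemize}
\item[{\rm(a)}] If an invertible $S\in\FF^{N\times N}$ satisfies \eqref{cong} for $(A_i,B_i,C_i)$, for all $i=1,\hdots,\ell$, then the system $A_iX-X^\star B_i=C_i$, $i=1,\hdots,\ell$, has a solution with
$$
\|X\|_F^2\leq\frac N2\left(\nu(S)^{4N^2}-1\right).
$$
\item[{\rm(b)}] If $\mu\geq24$ and $\nu\geq4$, then there are real matrices $A,B,C,S$ satisfying \eqref{cong}, with $\nu(S)\leq\nu$, such that every solution of $AX-X^\star B=C$ has
$$
\|X\|_2\geq\frac12\left(\frac\nu2\right)^{\mu^2/648}.
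$$
\end{itemize}
\end{theorem}

\begin{theorem}\label{sylv_th}
For Sylvester equations with coefficients $A_i\in\FF^{m\times m}$, $B_i\in\FF^{n\times n}$, $C_i\in\FF^{m\times n}$, the following statements hold:
\begin{itemize}
\item[{\rm(a)}] If an invertible $S\in\FF^{N\times N}$ satisfies \eqref{sim} for $(A_i,B_i,C_i)$, for all $i=1,\hdots,\ell$, then the system $A_iX-XB_i=C_i$, $i=1,\hdots,\ell$, has a solution with
$$
\|X\|_F^2\leq\mu\left(\nu(S)^{4\mu N}-1\right).
$$
\item[{\rm(b)}] If $m,n\geq1$ and $\nu\geq4$, then there are real matrices $A,B,C,S$ satisfying \eqref{sim}, with $\nu(S)\leq\nu$, such that every solution of $AX-XB=C$ has
$$
\|X\|_2\geq\frac12\left(\frac\nu2\right)^{mn/324}.
$$
\end{itemize}
\end{theorem}

Let $e(m,n)$ be the infimum of the exponents $e$ such that the hypothesis of Theorem \ref{sylv_th}(a) guarantees a solution of norm at most $c\,\nu(S)^e$, with $c$ depending only on $m,n,e$. Define $e_\star(m,n)$ in the same way for Theorem \ref{star_th}(a). Since $\mu N\leq2mn$, we get
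$$
\frac{mn}{324}\leq e(m,n)\leq4mn,\qquad\mbox{and}\qquad\frac{\mu^2}{648}\leq e_\star(m,n)\leq2N^2\quad\mbox{if $\mu\geq24$}.
$$
In particular, for $m=n$ and $\nu(S)\leq4$, the largest possible norm of the smallest solution grows like $2^{\Theta(n^2)}$, both for one equation and for arbitrarily many.

The proof of the upper bound also shows that an approximate congruence yields an approximate solution, with a residual that is linear in the error.

\begin{theorem}\label{approx_th}
Let $A_i,B_i,C_i$ have the sizes in Theorem {\rm\ref{star_th}}, let $S\in\FF^{N\times N}$ be any invertible matrix, and set
$$
E_i:=\mat{C_i}{-A_i}{B_i}{0}-S^{-1}\mat{0}{-A_i}{B_i}{0}(S^{-1})^\star,\qquad\gamma:=N\left(3\nu(S)^4\right)^{N^2}.
$$
Then there is an $X\in\FF^{n\times m}$ such that
$$
\|X\|_F^2\leq\gamma\qquad\mbox{and}\qquad\sum_{i=1}^\ell\|A_iX-X^\star B_i-C_i\|_F^2\leq\gamma\sum_{i=1}^\ell\|E_i\|_2^2.
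$$
\end{theorem}

We start with the upper bounds. We use linear maps like those in \cite{deteran,fw,wimmer94}, and the averaging step of \cite{deteran,wimmer94}, but the comparison of dimensions is replaced by a comparison of determinants. This is done in the next lemma, where $\|\cdot\|$ is the Euclidean norm and $(\cdot)^*$ is the conjugate transpose.

\begin{lemma}\label{det_lem}
Let
$$
T=\mat{T_1}{G}{0}{T_2}\qquad\mbox{and}\qquad T_0=\mat{T_1}{0}{0}{T_2}
$$
be matrices over $\FF$ with $d$ columns, and let $T_2y=0$. Assume that $T=KT_0K'+E$, where $\|K\|_2\|K'\|_2\leq\kappa$ and $\kappa\geq1$.
\begin{itemize}
\item[{\rm(a)}] If $E=0$, then there is an $x$ with $T_1x+Gy=0$ and $\|x\|^2\leq(\kappa^{2d}-1)\|y\|^2$.
\item[{\rm(b)}] If $\|E\|_2\leq\eta$ and $\eta>0$, then there is an $x$ with
$$
\|x\|^2+\eta^{-2}\|T_1x+Gy\|^2\leq(3\kappa^2)^d\|y\|^2.
$$
\end{itemize}
\end{lemma}

\begin{proof}
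Fix $t>0$. Let $\Sigma$ be the Schur complement of the leading block $I+tT_1^*T_1$ in $I+tT^*T$, and set $\Sigma_0:=I+tT_2^*T_2$. The variational characterization of the Schur complement gives, for every $z$,
\begin{equation}\label{schur}
z^*\Sigma z=z^*\Sigma_0z+\min_x\left(\|x\|^2+t\|T_1x+Gz\|^2\right).
\end{equation}
Hence all the eigenvalues of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ are at least $1$. Therefore none of them exceeds their product, which is
$$
\rho(t):=\frac{\det\Sigma}{\det\Sigma_0}=\frac{\det(I+tT^*T)}{\det(I+tT_0^*T_0)}=\prod_{j=1}^d\frac{1+t\sigma_j(T)^2}{1+t\sigma_j(T_0)^2}.
$$
Here $\sigma_1\geq\cdots\geq\sigma_d$ are the singular values, completed with zeros if necessary. It follows that $y^*\Sigma y\leq\rho(t)\,y^*\Sigma_0y$. Since $y^*\Sigma_0y=\|y\|^2$, identity \eqref{schur} provides a vector $x_t$ with
\begin{equation}\label{xt}
\|x_t\|^2+t\|T_1x_t+Gy\|^2\leq(\rho(t)-1)\|y\|^2.
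\end{equation}

Now, $\sigma_j(T)\leq\kappa\sigma_j(T_0)+\|E\|_2$ for all $j$. In case (a), this gives $\rho(t)\leq\kappa^{2d}$ for all $t$. By \eqref{xt}, the vectors $x_t$ are bounded, and any limit point as $t\to\infty$ has the required properties. In case (b), take $t=\eta^{-2}$ and note that
$$
1+t(\kappa\sigma+\eta)^2\leq3+2t\kappa^2\sigma^2\leq3\kappa^2(1+t\sigma^2),
$$
so that $\rho(t)\leq(3\kappa^2)^d$.
\end{proof}

\medskip\noindent{\em Proof of Theorem {\rm\ref{star_th}(a)} and Theorem {\rm\ref{approx_th}}.}
Set $M_i:=\left[\begin{smallmatrix}C_i&-A_i\\B_i&0\end{smallmatrix}\right]$, and consider the $\FF$-linear map
$$
T(U,W):=\left(M_iU-WB_i,\ M_i^\star U+WA_i^\star\right)_{i=1}^\ell,\qquad U\in\FF^{N\times m},\ W\in\FF^{N\times n}.
$$
Its domain has dimension $d=N^2$, and we use the Frobenius norm on all tuples of matrices. Let $T_0$ be the map obtained after replacing every $C_i$ by $0$. Let $U_1,W_1$ consist of the first $m$ rows of $U,W$, and $U_2,W_2$ of the last $n$ rows. With $x=(U_2,W_1)$ and $y=(U_1,W_2)$, the maps $T$ and $T_0$ have the form required in Lemma \ref{det_lem}, where
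$$
\begin{array}{rcl}
T_1x&=&(-A_iU_2-W_1B_i,\ B_i^\star U_2+W_1A_i^\star)_{i=1}^\ell,\\[2pt]
Gy&=&(C_iU_1,\ C_i^\star U_1)_{i=1}^\ell,\\[2pt]
T_2y&=&(B_iU_1-W_2B_i,\ -A_i^\star U_1+W_2A_i^\star)_{i=1}^\ell.
\end{array}
$$
We fix $y=(I_m,I_n)$, so that $T_2y=0$ and $\|y\|^2=N$. By the definition of $E_i$,
$$
T(U,W)=S^{-1}\,T_0\left((S^{-1})^\star U,\,SW\right)+(E_iU,\ E_i^\star U)_{i=1}^\ell,
$$
where $S^{-1}$ multiplies every component from the left. Hence the lemma applies with $\kappa=\nu(S)^2$ and $\eta^2=2\sum_i\|E_i\|_2^2$.

Given $x=(U_2,W_1)$, write $T_1x+Gy=(F_i,F_i')_{i=1}^\ell$ and set $X:=\frac12(U_2-W_1^\star)$. Then
$$
\tfrac12\left(F_i+(F_i')^\star\right)=C_i-(A_iX-X^\star B_i),
$$
and consequently
$$
\|X\|_F^2\leq\tfrac12\|x\|^2,\qquad\sum_{i=1}^\ell\|A_iX-X^\star B_i-C_i\|_F^2\leq\tfrac12\|T_1x+Gy\|^2.
$$
If all the $E_i$ vanish, Lemma \ref{det_lem}(a) gives Theorem \ref{star_th}(a), and also Theorem \ref{approx_th} in this case. Otherwise, Theorem \ref{approx_th} follows from Lemma \ref{det_lem}(b). \hfill$\square$

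\medskip\noindent{\em Proof of Theorem {\rm\ref{sylv_th}(a)}.}
The sizes $m$ and $n$ can be interchanged. Indeed, $X$ solves the equation with coefficients $(A,B,C)$ if and only if $X^T$ solves the one with coefficients $(B^T,A^T,-C^T)$. Moreover, if $S$ satisfies \eqref{sim} for the first triple, then $\Omega(S^{-1})^T\Omega^T$ satisfies it for the second one, where $\Omega=\left[\begin{smallmatrix}0&I_n\\-I_m&0\end{smallmatrix}\right]$, and the value of $\nu$ does not change. So we may assume that $n=\mu$. Define
$$
T(Y):=\left(\mat{A_i}{C_i}{0}{B_i}Y-YB_i\right)_{i=1}^\ell,\qquad Y=\left[\begin{array}{c}Y_1\\Y_2\end{array}\right]\in\FF^{N\times n},
$$
and let $T_0$ be the same map with $C_i=0$. Then $T(Y)=S^{-1}T_0(SY)$. We apply Lemma \ref{det_lem}(a) with $x=Y_1$, $y=Y_2=I_n$, $d=\mu N$, and $\kappa=\nu(S)^2$. It provides a matrix $Y_1$ with $A_iY_1-Y_1B_i+C_i=0$ for all $i$, and $X=-Y_1$ satisfies the stated bound. \hfill$\square$

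\medskip

Both lower bounds come from the following example. It is built from three blocks. In the first one, the solution is the inverse of a bidiagonal matrix with a very small determinant. The other two blocks prevent this inverse from being cancelled by a solution of the homogeneous equation.

\begin{lemma}\label{ex_lem}
Let $p\geq1$ be an integer, $q=6(p+1)$, and $\tau\geq2$. There are $A,B,C\in\RR^{q\times q}$, with $A^3=B^3=0$, and a real matrix $S$ satisfying \eqref{sim}, with $\nu(S)\leq2\tau$, such that every solution $X\in\CC^{q\times q}$ of $AX-XB=C$ has $\|X\|_2\geq\frac12\tau^{p(p+1)}$.
\end{lemma}

\begin{proof}
Set $k:=2p+2$, so that $q=3k$. We denote by $J_r$ the $r\times r$ matrix with ones on the first superdiagonal and zeros elsewhere, and we write $J:=J_k$. Let
$$
\Lambda=\mbox{\rm diag}(\lambda_1,\hdots,\lambda_k):=\mbox{\rm diag}(1,\tau^{-1},\hdots,\tau^{-p},-\tau^{-p},\hdots,-\tau^{-1},-1)
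$$
and $L:=|\det\Lambda|^{-1}=\tau^{p(p+1)}$. Since the $\lambda_j$ are distinct, there is a real invertible $H$ with $H\Lambda H^{-1}=\Lambda+J$. For $s>0$, set $D(s):=\mbox{\rm diag}(s^{-1},\hdots,s^{-k})$. Note that passing from a matrix $Z$ to $D(s)ZD(s)^{-1}$ multiplies its $(i,j)$ entry by $s^{j-i}$.

Given $\delta,\varepsilon\in(0,1)$, let us define
$$
\begin{array}{lll}
P_1:=H,&Q_1:=P_1,&X_1:=-(\Lambda+J)^{-1},\\[2pt]
P_2:=D(\varepsilon),&Q_2:=P_2,&X_2:=-\Lambda^{-1},\\[2pt]
P_3:=D(1/(\delta\varepsilon)),\quad&Q_3:=\varepsilon P_3,\quad&X_3:=-J^T\Lambda^{-1}.
\end{array}
$$
Let $P$, $Q$, and $X_0$ be the direct sums of the three matrices $P_r$, $Q_r$, and $X_r$, respectively, and set
$$
A:=P(J_3\otimes I_k)P^{-1},\qquad B:=Q(J_3\otimes I_k)Q^{-1},\qquad C:=AX_0-X_0B.
$$
Clearly $A^3=B^3=0$. Finally, set $S:=R\left[\begin{smallmatrix}I_q&X_0\\0&I_q\end{smallmatrix}\right]$, where
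$$
R:=\mat{P}{0}{0}{Q}\mat{I_3\otimes\Lambda}{0}{I_3\otimes(I_k+\delta J)}{I_3\otimes\Lambda^{-1}}\mat{P}{0}{0}{Q}^{-1}.
$$
The lemma is a consequence of four claims:
\begin{itemize}
\item[(i)] $S$ satisfies \eqref{sim}.
\item[(ii)] $\nu(S)\leq2\tau$ if $\delta$ and $\varepsilon$ are small enough.
\item[(iii)] For every solution $X$, there is a $Z=[z_{ij}]\in\CC^{k\times k}$ such that the three diagonal blocks of $X$ are $X_r+P_rZQ_r^{-1}$, for $r=1,2,3$.
\item[(iv)] If, in addition, $\|X\|_2\leq L$, then $|z_{ij}|\leq\varepsilon L$ for all $i,j$.
\end{itemize}

To see this, choose $\delta$ and $\varepsilon$ as in (ii), with $k\varepsilon\|H\|_2\|H^{-1}\|_2\leq\frac12$. Let $X$ be a solution. If $\|X\|_2>L$, there is nothing to prove. Otherwise, (iv) gives $\|HZH^{-1}\|_2\leq L/2$. The $(1,k)$ entry of $X_1$ equals $\pm1/\det\Lambda$, so $\|X_1\|_2\geq L$. Then, by (iii),
$$
\|X\|_2\geq\|X_1+HZH^{-1}\|_2\geq L/2.
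$$
We now check the claims.

\begin{itemize}

\item Proof of (i): Since $X_0$ is a solution, $\left[\begin{smallmatrix}I_q&X_0\\0&I_q\end{smallmatrix}\right]$ satisfies \eqref{sim}. The matrix $R$ is invertible, and it commutes with $A\oplus B$, because $J_3\otimes I_k$ commutes with every matrix of the form $I_3\otimes F$.

\item Proof of (ii): Each $Q_r$ is a scalar multiple of $P_r$. Hence, up to a permutation similarity, $S=S_1\oplus S_2\oplus S_3$, where
$$
S_r=\mat{\Lambda_r}{\Lambda_rX_r}{V_r}{V_rX_r+\Lambda_r^{-1}},\quad\Lambda_r:=P_r\Lambda P_r^{-1},\quad V_r:=Q_r(I_k+\delta J)P_r^{-1}.
$$
We have $\Lambda_1=\Lambda+J$, $\Lambda_2=\Lambda_3=\Lambda$, and
$$
V_1=I_k+\delta HJH^{-1},\qquad V_2=I_k+\delta\varepsilon J,\qquad V_3=\varepsilon I_k+J.
$$
The matrices $X_r$ do not depend on $\delta$ or $\varepsilon$. As $(\delta,\varepsilon)\to(0,0)$, the matrices $S_1,S_2,S_3$ therefore converge, respectively, to
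$$
\mat{\Lambda+J}{-I_k}{I_k}{0},\qquad\mat{\Lambda}{-I_k}{I_k}{0},\qquad\mat{\Lambda}{-\Lambda J^T\Lambda^{-1}}{J}{(I_k-JJ^T)\Lambda^{-1}}.
$$
The inverse of $\left[\begin{smallmatrix}F&-I\\I&0\end{smallmatrix}\right]$ is $\left[\begin{smallmatrix}0&I\\-I&F\end{smallmatrix}\right]$, so the first two limits have $\nu\leq3$. In the third one, $I_k-JJ^T=\mbox{\rm diag}(0,\hdots,0,1)$. Grouping its indices as $\{1\}$, $\{2k\}$, and $\{j+1,k+j\}$, for $j=1,\hdots,k-1$, we obtain the direct sum of $[1]$, $[-1]$, and the blocks
$$
\mat{\lambda_{j+1}}{-\lambda_{j+1}/\lambda_j}{1}{0}=\mat{0}{1}{-\lambda_j/\lambda_{j+1}}{\lambda_j}^{-1}.
$$
Since $|\lambda_j|\leq1$ and $\tau^{-1}\leq|\lambda_{j+1}/\lambda_j|\leq\tau$, these blocks have $\nu\leq\tau+1$. So all three limits are invertible and have $\nu\leq\tau+1<2\tau$, and the claim follows by continuity.

\item Proof of (iii): The matrix $P^{-1}(X-X_0)Q$ commutes with $J_3\otimes I_k$. Comparing the $(1,2)$ and $(2,3)$ blocks of the two products shows that its three diagonal blocks are equal. We take $Z$ to be their common value.

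\item Proof of (iv): All the entries of $X$ have modulus at most $L$. If $i>j$, the $(i,j)$ entry of the second diagonal block is $\varepsilon^{j-i}z_{ij}$, because $X_2$ is diagonal. If $i\leq j$, the $(i,j)$ entry of the third diagonal block is $\varepsilon^{-1}(\delta\varepsilon)^{i-j}z_{ij}$, because $X_3$ is strictly lower triangular. In both cases, the coefficient of $z_{ij}$ is at least $\varepsilon^{-1}$.

\end{itemize}
\end{proof}

In the remaining proofs, we may enlarge an example by bordering its coefficients with zero rows and columns. The matrix $S$ is extended by the identity on the new coordinates, so $\nu(S)$ does not change. The leading block of any solution of the enlarged equation solves the original one, so the lower bound is preserved.

\medskip\noindent{\em Proof of Theorem {\rm\ref{star_th}(b)}.}
Set $p:=\lfloor\mu/12\rfloor-1\geq1$ and $\tau:=\nu/2$, and take $q,A,B,C,S$ from Lemma \ref{ex_lem}. We use the standard way of turning a similarity into a congruence. If $M$ is a $2q\times2q$ matrix and $\widetilde S:=S\oplus(S^{-1})^T$, then, since $S$ is real,
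$$
\widetilde S\mat{0}{M}{I_{2q}}{0}\widetilde S^\star=\mat{0}{SMS^{-1}}{I_{2q}}{0}.
$$
Take $M=\left[\begin{smallmatrix}A&C\\0&B\end{smallmatrix}\right]$, and rearrange the four block rows and block columns in the order $1,4,3,2$. The previous identity becomes \eqref{cong} for the coefficients
$$
\widehat A=-\mat{A}{0}{0}{I_q},\qquad\widehat B=\mat{I_q}{0}{0}{B},\qquad\widehat C=\mat{0}{C}{0}{0},
$$
with a matrix $\widehat S$ that is permutation similar to $\widetilde S$. In particular, $\nu(\widehat S)\leq\nu$.

Let $\widehat X=[X_{ij}]_{i,j=1}^2$ be a solution of $\widehat A\widehat X-\widehat X^\star\widehat B=\widehat C$. The off-diagonal blocks of this equation are
$$
-AX_{12}-X_{21}^\star B=C,\qquad-X_{21}-X_{12}^\star=0.
$$
Hence $-X_{12}$ solves $AX-XB=C$, and $\|\widehat X\|_2\geq\frac12(\nu/2)^{p(p+1)}$. Since $2q=12(p+1)\leq\mu$, we can border the example to the required size. Finally, $\mu<12(p+2)$, so $p(p+1)\geq\frac29(p+2)^2\geq\mu^2/648$. \hfill$\square$

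\medskip\noindent{\em Proof of Theorem {\rm\ref{sylv_th}(b)}.}
As in part (a), we can interchange $m$ and $n$, so we assume that $m\leq n$. If $m\geq12$, set $p:=\lfloor m/6\rfloor-1$, $q:=6(p+1)$, and $h:=p(p+1)$. If $m<12$, set $q:=h:=1$. In both cases $q\leq m$ and $h/q\geq m/108$. In the first case, this is because $h/q=p/6$ and $m<6(p+2)\leq18p$.

Let $r\geq1$ be the largest integer with $(2r-1)q\leq n$. Then $n<3rq$, so $rh\geq mn/324$. Set $\tau:=\nu^r/2\geq(\nu/2)^r\geq2$. There are real $q\times q$ matrices $A,B,C$ and a real $S$ satisfying \eqref{sim}, with $\nu(S)\leq\nu^r$, such that all solutions have spectral norm at least
$$
\tfrac12\tau^h\geq\tfrac12(\nu/2)^{mn/324}.
$$
For $m\geq12$ this is Lemma \ref{ex_lem}. For $m<12$, take $A=1$, $B=0$, $C=\tau$, and $S=\left[\begin{smallmatrix}1&\tau\\0&1\end{smallmatrix}\right]$.

It remains to reduce $\nu(S)$ from $\nu^r$ to $\nu$. We do this by enlarging $B$, with a finite version of the Eilenberg swindle. Let $S=OY$ be the polar decomposition, with $O$ orthogonal and $Y$ positive definite, and set
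$$
M_j:=Y^{j/r}\mat{A}{C}{0}{B}Y^{-j/r},\qquad B':=B\oplus M_1\oplus\cdots\oplus M_{r-1},\qquad C':=\left[\begin{array}{cc}C&0\end{array}\right].
$$
Then $B'$ has size $(2r-1)q\leq n$, and
$$
\mat{A}{C'}{0}{B'}=M_0\oplus M_1\oplus\cdots\oplus M_{r-1}.
$$
The similarity given by $Y^{1/r}\oplus\cdots\oplus Y^{1/r}\oplus OY^{1/r}$, with $r$ summands, takes this matrix to $M_1\oplus\cdots\oplus M_{r-1}\oplus(A\oplus B)$. A cyclic permutation of the summands then takes it to $A\oplus B'$. The product $S'$ of these two transformations satisfies \eqref{sim} for $(A,B',C')$, and $\nu(S')=\nu(S)^{1/r}\leq\nu$. The first $q$ columns of any solution of $AX'-X'B'=C'$ solve $AX-XB=C$, so the lower bound is preserved. Bordering with zeros completes the proof. \hfill$\square$

\medskip

The bound in Theorem \ref{star_th}(a) does not depend on $\ell$. As a consequence, the solution can be chosen knowing only $S$, without looking at the coefficients. Part (b) shows that no polynomial formula of low degree can make this choice.

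\begin{corollary}
For every invertible $S\in\FF^{N\times N}$, there is an $X_S\in\FF^{n\times m}$ that satisfies the bound in Theorem {\rm\ref{star_th}(a)} and solves every equation $AX-X^\star B=C$ for which \eqref{cong} holds with this $S$. If $\mu\geq24$, then any formula that gives a solution of all these equations, for every $S$, as a polynomial in the entries of $S$, $S^{-1}$, and their conjugates, has degree at least $\mu^2/648$.
\end{corollary}

\begin{proof}
For fixed $S$, the triples $(A,B,C)$ satisfying \eqref{cong} form a finite-dimensional vector space. Apply Theorem \ref{star_th}(a) to the system given by a finite spanning set. The equation is linear in $(A,B,C)$, so the resulting $X_S$ works for all the triples. A polynomial formula of degree $D$ gives solutions of norm $O(\nu(S)^D)$, and the second statement follows by letting $\nu\to\infty$ in Theorem \ref{star_th}(b).
\end{proof}

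We close with two comments. First, $\nu(S)$ cannot be replaced by the condition number $\|S\|_2\|S^{-1}\|_2$ in Theorem \ref{star_th}(a). To see this, take $m=2$, $n=1$, $B=-A^T=[\,1\ \ 0\,]$, and $C=\left[\begin{smallmatrix}0&t\\t&0\end{smallmatrix}\right]$, with $t>0$. Then \eqref{cong} holds when $S$ is $(1+t^2)^{-1/4}$ times the rotation that fixes the first coordinate and takes $[\,0\ \ t\ \ 1\,]^T$ to $[\,0\ \ 0\ \ \sqrt{1+t^2}\,]^T$. This $S$ has condition number $1$, whereas the second entry of every solution is $-t$. Second, Theorem \ref{sylv_th} determines the order of $e(m,n)$ for all sizes, but Theorem \ref{star_th} determines that of $e_\star(m,n)$ only when $m$ and $n$ are comparable. We do not know the order of $e_\star(m,n)$ when one size is much smaller than the other.

\begin{thebibliography}{99}

\bibitem{demmel} J.\ W.\ Demmel.
\newblock The condition number of equivalence transformations that block diagonalize matrix pencils.
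\newblock {\em SIAM J. Numer. Anal.}, 20:599--610 (1983).

\bibitem{deteran} F.\ De Ter\'an.
\newblock A note on the consistency of a system of $\star$-Sylvester equations.
\newblock arXiv:1411.0420 (2014).

\bibitem{dd-ELA} F.\ De Ter\'an, F.\ M.\ Dopico.
\newblock Consistency and efficient solution of the Sylvester equation for $\star$-congruence.
\newblock {\em Electron. J. Linear Algebra}, 22:849--863 (2011).

\bibitem{dfks} A.\ Dmytryshyn, V.\ Futorny, T.\ Klymchuk, V.\ V.\ Sergeichuk.
\newblock Generalization of Roth's solvability criteria to systems of matrix equations.
\newblock {\em Linear Algebra Appl.}, 527:294--302 (2017).

\bibitem{dk} A.\ Dmytryshyn, B.\ K{\aa}gstr\"om.
\newblock Coupled Sylvester-type matrix equations and block diagonalization.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 36:580--593 (2015).

\bibitem{fw} H.\ Flanders, H.\ K.\ Wimmer.
\newblock On the matrix equations $AX-XB=C$ and $AX-YB=C$.
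\newblock {\em SIAM J. Appl. Math.}, 32:707--710 (1977).

\bibitem{guralnick} R.\ M.\ Guralnick.
\newblock Roth's theorem for sets of matrices.
\newblock {\em Linear Algebra Appl.}, 71:113--117 (1985).

\bibitem{lee-vu} S.-G.\ Lee, Q.-P.\ Vu.
\newblock Simultaneous solutions of matrix equations and simultaneous equivalence of matrices.
\newblock {\em Linear Algebra Appl.}, 437:2325--2339 (2012).

\bibitem{rosenblum} M.\ Rosenblum.
\newblock The operator equation $BX-XA=Q$ with self-adjoint $A$ and $B$.
\newblock {\em Proc. Amer. Math. Soc.}, 20:115--120 (1969).

\bibitem{roth} W.\ E.\ Roth.
\newblock The equations $AX-YB=C$ and $AX-XB=C$ in matrices.
\newblock {\em Proc. Amer. Math. Soc.}, 3:392--396 (1952).

\bibitem{schweinsberg} A.\ Schweinsberg.
\newblock The operator equation $AX-XB=C$ with normal $A$ and $B$.
\newblock {\em Pacific J. Math.}, 102:447--453 (1982).

\bibitem{szz} S.\ Shi, J.\ Zhang, Y.\ Zhang.
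\newblock A $3\times3$ counterexample to Lin and Wimmer's rank-minimization conjecture associated with Roth's similarity theorem.
\newblock arXiv:2609.07113 (2026).

\bibitem{varah} J.\ M.\ Varah.
\newblock On the separation of two matrices.
\newblock {\em SIAM J. Numer. Anal.}, 16:216--222 (1979).

\bibitem{wimmer94} H.\ K.\ Wimmer.
\newblock Roth's theorems for matrix equations with symmetry constraints.
\newblock {\em Linear Algebra Appl.}, 199:357--362 (1994).

\end{thebibliography}
\end{document}
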